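# Active Learning Improves the Optimal Generalization Capability of Shallow ReLU Networks but Not of Deep Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a trigonometric polynomial space of dimension $\mu$, the best $M$ training examples give the generalization error $\sigma^2\mu/M$. This paper solves the corresponding problem, up to constant factors, for ReLU networks in which all weights are unknown. If the sample points are fixed in advance, the minimax error is of order $(\log M)/M$. If they may depend on earlier outputs, there are two cases. With one hidden layer or one input, the optimal order is $(\log\log M)/M$, and two rounds of sampling attain it. With at least two hidden layers and two inputs, the optimal order remains $(\log M)/M$, so no active learning method improves on random sampling by more than a constant factor. We also determine the dependence on network size for shallow networks with one input and for deep networks of constant width.

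**Keywords:** active learning, generalization capability, ReLU network, minimax error, sequential design, iterated logarithm, depth separation.

## 1. INTRODUCTION

*Active learning* is the problem of choosing the training inputs of a neural network (NN) so that it generalizes as well as possible. This paper shows that the benefit of this choice depends on the depth of the network.

MacKay [1] and Fukumizu [2] proposed sampling rules based on linearizing a network around an estimated parameter. Sugiyama and Ogawa [3] asked for the optimal generalization capability itself. For projection learning in a trigonometric polynomial space of dimension $\mu$, they proved that the least error is $\sigma^2\mu/M$. It is attained exactly when the normalized sampling functions form a pseudo orthonormal basis, for example at equispaced points. Their model is linear, and its optimal sample points can be chosen before any output is seen. A network with trainable hidden units is not linear, and no single linearization describes it near a target at which some units cancel.

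Several related results are known. For equispaced inputs, splines with $k$ free knots have minimax error of order $(k/M)\log(eM/k)$, except for the smallest $k$ [4,5]. Castro, Willett and Nowak [6] studied active learning of piecewise constant functions at the level of polynomial rates. For a sparse vector in a fixed basis, measuring promising coordinates again reduces the logarithmic cost of locating them [7], and the lower bound of Arias-Castro, Candès and Davenport [8] for adaptive measurements contains no logarithm. Query learning of a single ReLU is studied in Ref. 9. To our knowledge, the optimal order of the error under adaptive sampling was not known even for one input and four hidden units.

We determine this order for every fully connected ReLU architecture with at least four units in its first hidden layer.

| Architecture | Points fixed in advance | Points chosen sequentially |
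|---|---|---|
| One hidden layer, or one input | $(\log M)/M$ | $(\log\log M)/M$ |
| At least two hidden layers and two inputs | $(\log M)/M$ | $(\log M)/M$ |

The last column is our contribution. Its lower bounds hold for all sampling rules and all learning methods.

## 2. FORMULATION OF THE PROBLEM

In this section, we define the model and the criterion, and quote two known results.

### 2.1. Model

Consider a fully connected network with $L$ inputs, $D$ hidden layers of widths $k_1,\dots,k_D\ge1$, the activation $t_+=\max(t,0)$, and an affine output unit. Let $W$ be the number of weights and biases, which are arbitrary real numbers. Let $\mathcal F$ be the set of functions on $[0,1]^L$ that the network realizes and that satisfy $|f|\le1$. For a target $f\in\mathcal F$, the training examples are

$$y_m=f(x_m)+n_m,\qquad x_m\in[0,1]^L,\qquad 1\le m\le M,$$

where the $n_m$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known.

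### 2.2. Sampling Schemes and Criterion

A *sequential learner* chooses $x_m$ using the earlier examples and its own randomization. A *batch learner* chooses all points, possibly at random, before seeing any output. Passive learning from uniformly random points is a batch scheme. Either kind of learner returns a function $\hat f$. We define

$$J_{\rm seq}(M)=\inf_{\text{sequential}}\ \sup_{f\in\mathcal F}E\|\hat f-f\|^2,\qquad
J_{\rm bat}(M)=\inf_{\text{batch}}\ \sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$

where the norm is that of $L^2([0,1]^L)$. Clearly $J_{\rm seq}\le J_{\rm bat}$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

**Proposition 2.1.** *(Refs. 10–12) Passive learning has error at most $CW(\log M)/M$ for $M\ge M_0$. Here $C$ depends only on $\sigma$, and $M_0$ depends on the architecture.*

Indeed, the subgraphs of the networks form a semialgebraic family with $W$ parameters, so they cut $O(n^W)$ subsets out of $n$ points. Haussler's packing lemma [10,11] then gives a $(1/M)$-net $\mathcal N\subset\mathcal F$ in $L^1$ of size $O(M^W)$. Aggregation over a finite set of bounded functions [12] has error at most $\min_{g\in\mathcal N}\|f-g\|^2+C(\log|\mathcal N|)/M$.

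**Proposition 2.2.** *(Ref. 13) There is an absolute $c>0$ such that networks with one input, width $k\ge8$ and depth $D\ge2$ realize every continuous piecewise affine function on $[0,1]$ with at most $ck^2D$ breakpoints.*

In all constructions and proofs, we divide the outputs by $\sigma$. Thus the noise has variance 1 and the targets are bounded by $1/\sigma$.

## 3. HIDDEN SIGNALS

In this section, we construct random signals that no learner can locate. All constants in this section are absolute. The proofs of all theorems and lemmas are collected in Appendix A.

Here a learner may skip any of its $M$ turns. We say that it has *null budget* $m$ if its expected number of queries is at most $m$ when the target is zero. For a random signal $f_\theta$, the *average error* is $E\|\hat f-f_\theta\|^2$, where the expectation includes $\theta$. The *collected information* is the sum of $f_\theta(x)^2$ over all queries $x$.

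**Lemma 3.1.** *Suppose that $P(f_\theta(x)\ne0)\le\delta$ for every $x$. Suppose also that, with target $f_\theta$, the collected information is less than $I$ with probability at least $1/2$. If $\delta e^I\le1/144$, then the average error is at least $\inf_\theta\|f_\theta\|^2/16$.*

Write $u$ and $v$ for the first two input coordinates. For an interval $U$ with midpoint $u_U$, the *tent* of height $h$ on $U$ is $h(1-2|u-u_U|/|U|)_+$. It is realized by three hidden units.

**Theorem 3.2.** *For all large $m$, there is a random tent of height at most $m^{-1/5}$ for which every sequential learner with null budget $m$ has average error at least $c(\log\log m)/m$. For batch learners, the same holds with $c(\log m)/m$.*

With two inputs, we can use thin signals of unknown direction and length. Let $c_0$ be a sufficiently small absolute constant, and put

$$K=\lfloor(\log_2m)/10\rfloor,\qquad b=2^{-4K},\qquad \varepsilon^2=c_0K/m,\qquad h_j^2=2^j\varepsilon^2/b. \tag{1}$$

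Choose $j$ uniformly from $\{1,\dots,K\}$, and choose $J$ uniformly from the dyadic subintervals of $[0,1]$ of length $2^{-j}$. Independently, choose $(\alpha,\beta)$ uniformly from $[0,\frac14]\times[\frac14,\frac12]$. Let $\theta=(j,J,\alpha,\beta)$. Note that $h_j\le m^{-1/5}$ for large $m$.

**Definition 3.3.** *A measurable family $f_\theta(u,v)$ is called a family of needles if $0\le f_\theta\le h_j$, if $\|f_\theta\|^2\ge\varepsilon^2/6$, and if $f_\theta$ vanishes outside $\{u\in J,\ |v-\alpha u-\beta|\le b\}$.*

One example, with $\|f_\theta\|^2=\varepsilon^2/6$, is

$$f_\theta(u,v)=h_j\left(1-\frac{2|u-u_J|}{|J|}-\frac{|v-\alpha u-\beta|}{b}\right)_+. \tag{2}$$

It uses four units in the first hidden layer and one in the second.

**Theorem 3.4.** *For all large $m$ and every family of needles, every sequential learner with null budget $m$ has average error at least $c(\log m)/m$.*

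Several hidden signals can be combined. Divide the cube into $2q$ equal slabs along $u$. In each odd slab, independently, place either zero or a copy of a random signal compressed in the $u$ direction, each with probability $1/2$.

**Lemma 3.5.** *Suppose that the original signal forces average error at least $r$ on all sequential learners with null budget $m$. Then the combined signal forces average error at least $r/8$ on all sequential learners with $M\le qm/4$ examples. The same holds for batch learners.*

## 4. ACTIVE LEARNING IN RELU NETWORKS

We now state the main result.

**Theorem 4.1.** *Fix $\sigma$ and an architecture with $k_1\ge4$. For $M\ge16$, we have $J_{\rm bat}(M)\asymp(\log M)/M$ and*

$$J_{\rm seq}(M)\asymp\begin{cases}(\log\log M)/M&\text{if }L=1\text{ or }D=1,\\[2pt] (\log M)/M&\text{if }L\ge2\text{ and }D\ge2.\end{cases}$$

*The first order is attained with two rounds of sampling, and the second by passive learning.*

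The next two theorems give the dependence on network size. Their implied constants depend only on $\sigma$.

**Theorem 4.2.** *Let $L=D=1$, with $k$ hidden units and $3\le k\le M$. Then*

$$J_{\rm seq}(M)\asymp\frac kM\log\log\frac{16M}{k},\qquad J_{\rm bat}(M)\asymp\frac kM\log\frac{2M}{k}.$$

*The upper bounds hold for all continuous piecewise affine targets with at most $k$ breakpoints and $|f|\le1$.*

**Theorem 4.3.** *Let $L\ge2$ and $D\ge4$, and let all hidden layers have width $k\ge\max(17,L)$. For all $M$ that are sufficiently large in terms of the architecture and $\sigma$,*

$$J_{\rm seq}(M)\asymp J_{\rm bat}(M)\asymp\frac{W\log M}{M}.$$

Let us describe the optimal method for one input. It combines Alpert's multiwavelets [14], repeated measurement as in Ref. 7, and a fitting rule related to the Dantzig selector [15].

Let $n$ and $n_0$ be the powers of two with $M/4<n\le M/2$ and $32k\le n_0<64k$. Put $G=\log_2(n/n_0)$. If $G<2$, return zero. Otherwise, take the grid $\{(i-\frac12)/n\}_{i=1}^n$, with the inner product $\langle\cdot,\cdot\rangle_n$ given by averaging over the grid.

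For $0\le d<G$, divide the grid into $2^dn_0$ equal consecutive blocks, and let $V_d$ be the space of functions that are affine on each block. The space $V_{G-1}$ contains all functions on the grid. An orthonormal basis of $V_0$ is called *generation* 0. For $d\ge1$, generation $d$ is an orthonormal basis of $V_d\ominus V_{d-1}$ with two vectors supported on each block of $V_{d-1}$. For a basis vector $\psi$, write $a_\psi(f)=\langle f,\psi\rangle_n$.

**(A) First round.** Query each grid point once and compute $z_\psi=\langle y,\psi\rangle_n$. Mark each $\psi$ of generation $d\ge1$ for which $|z_\psi|>t_0$, where $t_0=4\sqrt{(\log G)/n}$.

**(B) Second round.** For each marked $\psi$ of generation $d$, query every point of its block $d$ more times. Let $\hat a_\psi$ be the coefficient computed from these new examples. Put $\hat a_\psi=z_\psi$ in generation 0, put $\hat a_\psi=0$ for the other unmarked vectors, and set $t=2t_0$. If this round would need more than $n$ queries, omit it and instead put $\hat a_\psi=z_\psi$ for all $\psi$ and $t=2\sqrt{G/n}$.

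**(C) Fitting.** Among the continuous piecewise affine functions with at most $k$ breakpoints that obey the bound on the target, return one that minimizes $\sum_\psi(|\hat a_\psi-a_\psi(\hat f)|-t)_+^2$ to within $1/n$.

A shallow network with several inputs is learned by applying this method along line segments. The following lemma makes this possible.

**Lemma 4.4.** *For every $L$ and $k$, there are finitely many segments $S_l\subset[-2,2]^L$ and a constant $C$ such that every network $g$ with one hidden layer of $2k$ units satisfies*

$$\|g\|^2_{L^2([-1,1]^L)}\le C\sum_l\|g\|^2_{L^2(S_l)}.$$

The mechanism behind Theorem 4.1 can be described informally. A tent has about $\log M$ possible widths, and one equispaced design examines all of them at once. The second round is affordable when the false alarm probability at each width is a negative power of $\log M$. This costs the factor $\log\log M$. A second hidden layer can cut a ridge off at any length, so Lemma 4.4 fails for deep networks. Each of the $K$ lengths in eq.(1) then calls for its own concentration of sample points, and the savings disappear.

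## 5. CONCLUSION

We determined the order of the optimal generalization error of ReLU networks under active learning. Sequential sampling replaces $\log M$ by $\log\log M$ exactly when the network has one hidden layer or one input. These are worst-case statements, and they place no restriction on computation time. The sharp dependence on $k$ and $L$ for shallow networks with several inputs remains open.

## APPENDIX A. PROOFS

For the lower bounds, we embed the experiment in continuous time. Each turn lasts one unit of time. During it the query $x_t$ is constant and

$$dy(t)=f(x_t)\,dt+dB(t),$$

where $B$ is a Brownian motion. The learner receives the increment of $y$ at the end of the turn. A skipped turn is a query at a dummy point where all signals vanish. Let $T_t(S)$ be the time spent in a set $S$ up to time $t$, and let $T=T_M$. A hitting time that is not reached by time $M$ is infinite.

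Let $P_0$ and $P_\theta$ be the laws for the targets $0$ and $f_\theta$. Their likelihood ratio is

$$\Lambda_\theta(t)=\exp\left(\int_0^tf_\theta(x_s)\,dy(s)-\frac12\int_0^tf_\theta(x_s)^2\,ds\right).$$

For a stopping time $\rho$, the density $\Lambda_\theta(\rho\wedge M)$ describes the experiment in which the signal is switched off at time $\rho$. This law agrees with $P_\theta$ up to $\rho$. If $\int_0^{\rho\wedge M}f_\theta(x_s)^2ds\le I$, then

$$E_0\Lambda_\theta(\rho\wedge M)^2\le e^I. \tag{3}$$

### A.1. Lemma 3.1

We may assume that $\inf_\theta\|f_\theta\|>0$. Say that $g$ *finds* $\theta$ if $\|g-f_\theta\|\le\|f_\theta\|/2$. In that case $g\ne0$ and

$$\|g\,1_{\{f_\theta\ne0\}}\|\ge\|f_\theta\|/2\ge\|g\|/3.$$

For fixed $g$, the mean square of the left-hand side is at most $\delta\|g\|^2$. Hence a fixed $g$ finds $\theta$ with probability at most $9\delta$.

Under $P_0$, the result $\hat f$ is independent of $\theta$. Stop the likelihood ratio when the information reaches $I$. By eq.(3) and the Cauchy–Schwarz inequality, the probability with target $f_\theta$ that $\hat f$ finds $\theta$ and the information stays below $I$ is at most $(9\delta e^I)^{1/2}\le1/4$. So $\hat f$ fails to find $\theta$ with probability at least $1/4$. □

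### A.2. Theorem 3.2

Put $I=\frac1{10}\log\log m$, $\Delta=\lceil\log\log m\rceil$, $n=\lfloor(\log_2m)/(2\Delta)\rfloor$, and $\varepsilon^2=I/(16m)$. Choose $j$ uniformly from $\{1,\dots,n\}$, and choose a uniform dyadic interval $U$ of length $2^{-j\Delta}$. The signal is the tent of height $\varepsilon|U|^{-1/2}$ on $U$. Its squared norm is $\varepsilon^2/3$.

Let $U^+\supset U$ be the dyadic interval of length $2^\Delta|U|$. Define $N(U)=\varepsilon^2T(\{u\in U\})/|U|$. This quantity bounds the collected information. Switch the signal off when its running value reaches $I$, and call the resulting density $\tilde\Lambda_U$. This does not change the probability that $N(U)\ge I$. We bound two events under the modified law.

First consider the event $N(U^+)>I/2$. Its probability under $P_0$ is at most $2\varepsilon^2m/I=1/8$. Likelihood ratios of disjoint intervals have zero covariation, so $E_0\tilde\Lambda_U\tilde\Lambda_{U'}=1$ for such intervals. By eq.(3), the average of $\tilde\Lambda_U$ over the $2^\Delta$ intervals with a given $U^+$ has variance at most $2^{-\Delta}e^I=o(1)$. The event therefore has modified probability at most $1/8+o(1)$.

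Next consider the event that $N(U^+)\le I/2$ and $N(U)\ge I$. Fix the data and choose a uniform point of $[0,1]$. The values of $N$ on the intervals of lengths $1,2^{-\Delta},\dots,2^{-n\Delta}$ containing this point form a nonnegative martingale. By Doob's inequality, its expected number of upcrossings of $[I/2,I]$ is at most 1. Thus the event has probability at most $1/n$ under $P_0$. Its modified probability is at most $(e^I/n)^{1/2}=o(1)$.

Consequently $N(U)<I$ with probability at least $1/2$. Lemma 3.1 applies with $\delta=2^{-\Delta}$.

For batch learners, choose $U$ uniformly among $\lceil\sqrt m\rceil$ equal intervals, and put $I=\frac14\log m$ and $\varepsilon^2=I/(2m)$. The design is independent of $U$, so $EN(U)\le I/2$. Lemma 3.1 applies with $\delta=m^{-1/2}$. □

### A.3. Theorem 3.4

Set $p=340$, $\eta=1/(200p)$, $\eta'=\eta/4$, and $I=\eta'K/2$. The constants $C$ below do not depend on $c_0$. For $U\subset\mathbf R$, define the *load*

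$$N_\theta(t;U)=h_j^2\,T_t\big(\{u\in U\cap J,\ |v-\alpha u-\beta|\le3b\}\big),$$

and put $N_\theta(t)=N_\theta(t;\mathbf R)$. The collected information is at most $N_\theta(M)$. We shall prove that, with the random target $f_\theta$,

$$P(N_\theta(M)\ge I)\le Cc_0. \tag{4}$$

For small $c_0$, the theorem then follows from Lemma 3.1 with $\delta=8b$.

**Step 1: Cells.** Let $0\le s\le2K$. A *cell* $\kappa$ of scale $s$ consists of three dyadic intervals:

- a horizontal interval $U=[u_0,u_0+2^sb)\subset[0,1]$;
- a slope interval $[\alpha_0,\alpha_0+2^{-s})\subset[0,1)$;
- a height interval $[v_0,v_0+b)$.

We say that $\theta$ belongs to $\kappa$ if $U\subset J$, $\alpha$ lies in the slope interval, and $\alpha u_0+\beta$ lies in the height interval. Use the coordinates

$$\tilde u=\frac{u-u_0}{2^sb},\qquad \tilde v=\frac{v-v_0-\alpha_0(u-u_0)}b.$$

For fixed $j$ and $\kappa$, the interval $J$ is determined, and the lines of the cell are $\tilde v=\tilde\alpha\tilde u+\tilde\beta$ with $(\tilde\alpha,\tilde\beta)\in[0,1)^2$. For lines outside the range of the prior, put $f_\theta=0$. The prior restricted to $(j,\kappa)$ is at most

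$$w_{j,s}=\frac{16\cdot2^{-j}\,b\,2^{-s}}K=\frac{16\,\varepsilon^22^{-s}}{Kh_j^2}$$

times the uniform distribution on this square.

For $r\ge0$, let $B_r=\{|\tilde u|\le2^r,\ |\tilde v|\le5\cdot2^r\}$, and define

$$\gamma_r=\min\{1,h_j^2T(B_r)\},\qquad \Gamma_{j,\kappa}=\sum_{r\ge0}8^{-r}E_0\gamma_r^2.$$

A given point lies in $B_r$ for at most $C2^s4^r$ cells of scale $s$. Hence

$$\sum_\kappa E_0T(B_r)\le C2^s4^rm. \tag{5}$$

Since the $h_j^2$ form a geometric sequence, $\sum_jh_j^{-2}\min(1,h_j^2z)^2\le Cz$ for all $z\ge0$. Therefore, at each scale $s$,

$$\sum_{j,\kappa}w_{j,s}\Gamma_{j,\kappa}\le C\varepsilon^2m/K=Cc_0. \tag{6}$$

**Step 2: Change of measure in one cell.** Fix $j$ and $\kappa$, and write $h=h_j$. Let $\rho_\theta$ be the first time at which

$$N_\theta(t;\{|\tilde u|\le2^r\})\ge\eta(r+1)\quad\text{for some }r\ge0.$$

Call $\theta$ *alive* before this time. Let $\tilde P$ be the law obtained by choosing $(\tilde\alpha,\tilde\beta)$ uniformly and switching the signal off at $\rho_\theta$. We claim that every function $\xi$ of the experiment with values in $[0,1]$ satisfies

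$$\tilde E\xi\le4E_0\xi+C\Gamma_{j,\kappa}. \tag{7}$$

We work under $P_0$. Let $A\subset[0,1)$ be a dyadic interval of length $2^{-i}$, where $0\le i\le4K$. Write $\operatorname{av}_A$ for the average over $\tilde\alpha\in A$ and $\tilde\beta\in[0,1)$. The process

$$Y_A(t)=\operatorname{av}_A\Lambda_\theta(t\wedge\rho_\theta)$$

is a continuous martingale starting at 1. Let $\tau$ be the first time at which some $Y_A$ reaches its threshold $4\cdot2^{i/10}$. The density process of $\tilde P$ is $Y_{[0,1)}$, which is at most 4 up to time $\tau$. Thus $\tilde E\xi\le4E_0\xi+4P_0(\tau\le M)$, and it suffices to prove

$$P_0(\tau\le M)\le C\Gamma_{j,\kappa}. \tag{8}$$

Let *ring* 0 be $\{|\tilde u|\le1\}$, and let ring $r\ge1$ be $\{2^{r-1}<|\tilde u|\le2^r\}$. Only rings with $r\le4K$ meet the domain. Let $T'_r$ be the time during which $x_t$ is in ring $r$ and also in the tube $\{u\in J,\ |\tilde v-\tilde\alpha\tilde u-\tilde\beta|\le1\}$ of some alive $\theta$. Then

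$$h^2T'_r\le\min\{2^r\eta(r+1),\ h^2T(B_r)\}\le2^r(r+1)\gamma_r. \tag{9}$$

To see the first bound, divide the slopes $\tilde\alpha$ into $2^r$ equal intervals. Two lines from one interval differ by at most 2 on ring $r$. So whenever an alive $\theta$ from that interval accounts for a query, all earlier queries accounted for by the interval contribute to the load of $\theta$ on $\{|\tilde u|\le2^r\}$. This load is less than $\eta(r+1)$. The second bound holds because all the queries counted lie in $B_r$.

Now fix $A$ of length $2^{-i}$. Call the rings $r\le5i$ *inner* and the others *outer*. Put

$$H_\theta(t)=\Lambda_\theta(t\wedge\rho_\theta)\exp\big(-pN_\theta(t\wedge\rho_\theta;\{|\tilde u|\le2^{5i}\})\big),\qquad X=\operatorname{av}_AH_\theta.$$

Then $X(0)=1$ and $dX=Z\,dy-pF\,dt$, where $F\ge0$ and

$$Z=\operatorname{av}_A\big(H_\theta f_\theta(x_t)1_{\{t<\rho_\theta\}}\big).$$

At an inner query, $F\ge\operatorname{av}_A(H_\theta f_\theta(x_t)^21_{\{t<\rho_\theta\}})$. Therefore

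$$Z^2\le XF,\qquad |Z|\le hX\,1_{B_{5i}}(x_t). \tag{10}$$

At a query in an outer ring $r$, the slopes with $f_\theta(x_t)\ne0$ lie in an interval of length $6\cdot2^{-r}$. They are covered by seven dyadic intervals of length $2^{-r}$. Up to time $\tau$, the thresholds for these intervals give $|Z|\le28h\,2^{i-0.9r}$. Let $V(t)$ be the integral of $Z^2$ over the outer queries up to time $t$. By eq.(9) and $i<r/5$,

$$V(\tau\wedge M)\le C\sum_{r>5i}(r+1)2^{2i-0.8r}\gamma_r\le C\max_r2^{-r/4}\gamma_r\le C. \tag{11}$$

Let $\tau'$ be the first time that $X=2$. If $\tau'\le\tau\wedge M$, then the inner or the outer part of $\int Z\,dy$ has reached $1/2$ by time $\tau'$. A continuous martingale starting at zero with total quadratic variation $Q$ reaches $1/2$ with probability at most $C_qE\min(1,Q)^q$. This follows by stopping when the quadratic variation is 1 and applying the Burkholder–Davis–Gundy inequality. We use $q=2$ with eq.(10) for the inner part, and $q=12$ with eq.(11) for the outer part. This gives

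$$P_0(\tau'\le\tau\wedge M)\le CE_0\gamma_{5i}^2+C\Gamma_{j,\kappa}\le C2^{15i}\Gamma_{j,\kappa}. \tag{12}$$

By Itô's formula and eq.(10), the process $(1+X)^pe^{-p^2V}$ has nonpositive drift at both inner and outer queries. It is therefore a supermartingale. If $Y_A$ reaches its threshold at time $\tau\le M$, then

$$X(\tau)\ge4\cdot2^{i/10}e^{-p\eta(5i+1)}\ge2\cdot2^{i/20}.$$

In particular $\tau'\le\tau$. Optional stopping from $\tau'$ to $\tau\wedge M$, together with eqs.(11) and (12), bounds the probability of this event by

$$C2^{-pi/20}\,2^{15i}\,\Gamma_{j,\kappa}=C2^{-2i}\Gamma_{j,\kappa}.$$

Summing over the $2^i$ intervals of each length proves eq.(8), and hence eq.(7).

**Step 3: A concentrated load is unlikely.** For $K\le s\le3K$, let $t_s$ be the first time at which some dyadic interval $U$ of length $2^sb$ has load $N_\theta(t;U)=\eta'$. These times are nonincreasing in $s$. Consider the event

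$$\mathcal A=\{t_K\le M,\ N_\theta(t_K)\le I\}.$$

On $\mathcal A$, the numbers $n_s=N_\theta(t_s)$ are nonincreasing and lie in $[0,I]$. Call $s\in\{K,\dots,2K-1\}$ *regular* if

$$n_s-n_{s+r}\le\eta'r\qquad\text{for }1\le r\le K.$$

At least $K/2$ scales are regular. Indeed, take the smallest irregular $s$ and a violating $r$, remove the scales in $[s,s+r)$, and repeat. The removed intervals are disjoint, and their total length is at most $I/\eta'=K/2$.

Let $s$ be regular. Let $U$ be an interval that defines $t_s$, and let $\kappa$ be the cell over $U$ to which $\theta$ belongs. For $r\le K$, the window $\{|\tilde u|\le2^r\}$ is covered by three dyadic intervals of length $2^{s+r}b$. Each had load at most $\eta'$ at time $t_{s+r}$. So the load of the window at time $t_s$ is at most

$$3\eta'+n_s-n_{s+r}\le\eta'(3+r)<\eta(r+1).$$

For $r>K$, the load is at most $I<\eta(r+1)$. Hence $\theta$ is alive in $\kappa$ at time $t_s$, and $h_j^2T_{t_s}(B_0)\ge\eta'$.

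Switching the signal off at $\rho_\theta$ does not affect the event that $h_j^2T_t(B_0)$ reaches $\eta'$ while $\theta$ is alive. By eq.(7), the probability of this event, averaged over the cell, is at most

$$\tilde P(\gamma_0\ge\eta')\le4P_0(\gamma_0\ge\eta')+C\Gamma_{j,\kappa}\le C\Gamma_{j,\kappa}.$$

By eq.(6), the probability that $\mathcal A$ occurs and a given $s$ is regular is at most $Cc_0$. Summing over the $K$ scales gives $(K/2)P(\mathcal A)\le CKc_0$. Thus $P(\mathcal A)\le Cc_0$.

**Step 4: A dispersed load is small.** Let $\zeta$ be the minimum of $M$, $t_K$, and the first time that $N_\theta=I$. Up to time $\zeta$, the parameter $\theta$ is alive in every cell of scale 0 to which it belongs. This is because windows with $r\le K$ have load at most $3\eta'$, and larger windows have load at most $I$.

The load at time $\zeta$ on the horizontal interval of such a cell is therefore at most $\min\{1,h_j^2T_{\rho_\theta\wedge M}(B_0)\}$. Sum over the cells, and apply eq.(7) with $\xi=\gamma_0$. By eqs.(5) and (6),

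$$EN_\theta(\zeta)\le\sum_{j,\kappa}w_{j,0}\big(4h_j^2E_0T(B_0)+C\Gamma_{j,\kappa}\big)\le C\varepsilon^2m=Cc_0K.$$

If $N_\theta(M)\ge I$, then either $\mathcal A$ occurs or $N_\theta(\zeta)=I$. Since $I=\eta'K/2$, Step 3 and Markov's inequality prove eq.(4). □

### A.4. Lemma 3.5

Let $m_i$ be the expected number of queries in the $i$-th odd slab, given that the signal in that slab is zero. This condition has probability $1/2$, so $\sum_im_i\le2M$. At least $q/2$ slabs therefore have $m_i\le4M/q\le m$.

For such a slab, simulate the signals and outputs outside it, and stretch the slab to the whole cube. This gives a learner with null budget $m$, which is a batch learner if the original one is. The slab has volume $1/(2q)$ and contains a signal with probability $1/2$. It therefore contributes at least $r/(4q)$ to the average error. Summing over these slabs gives $r/8$. □

### A.5. Theorem 4.2

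For the lower bounds, apply Theorem 3.2 and Lemma 3.5 with $q=\lfloor k/3\rfloor$ and $m=\max(4M/q,m_0)$. Here $m_0$ is large enough for Theorem 3.2 to apply and for $m_0^{-1/5}\le1/\sigma$.

We turn to the upper bounds. If $G<2$, then $k\ge cM$ and the zero function suffices. Assume $G\ge2$, and put $g=\hat f-f$. We first show that

$$\sum_\psi|a_\psi(g)|\le C\sqrt k\,\|g\|_n. \tag{13}$$

On the grid, $g$ is a sum of at most $2k+1$ disjointly supported pieces $g_i$. Each is affine on a run of consecutive points and zero elsewhere. If the run contains a fraction $\lambda$ of the grid, then $|g_i|\le C\lambda^{-1/2}\|g_i\|_n$. Likewise, a vector $\psi$ of generation $d\ge1$ whose block contains a fraction $\nu$ of the grid satisfies $|\psi|\le C\nu^{-1/2}$. Hence

$$|a_\psi(g_i)|\le C\|g_i\|_n\min\{\sqrt{\lambda/\nu},\sqrt{\nu/\lambda}\}.$$

Only blocks containing an end of the run contribute, so at most four coefficients per generation are nonzero. Their sum over all $d\ge1$ is at most $C\|g_i\|_n$. Generation 0 has at most $Ck$ vectors. The Cauchy–Schwarz inequality now gives eq.(13).

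Let $R^2=1/n+\sum_\psi(|\hat a_\psi-a_\psi(f)|-t)_+^2$. By the fitting rule, the coefficient vector of $g$ is the sum of a vector with maximum norm at most $2t$ and a vector with Euclidean norm at most $2R$. Pairing it with itself and using eq.(13), we obtain $\|g\|_n\le C\sqrt k\,t+2R$.

On an affine piece of $g$ that contains at least two grid points, $\int g^2$ is at most $C$ times the contribution of the piece to $\|g\|_n^2$. Every other piece has length at most $2/n$, and $g$ is bounded. Therefore

$$\|g\|^2\le C(kt^2+R^2+k/n). \tag{14}$$

We use the Gaussian bound $E(|N(0,s^2)|-t)_+^2\le s^2e^{-t^2/(2s^2)}$. If the second round is always omitted, it gives $ER^2\le1/n+e^{-2G}\le Ck/n$. Then eq.(14) proves the batch bound $CkG/n$.

Suppose instead that the second round is always performed, regardless of its cost. There are three contributions to $ER^2-1/n$.

- Generation 0 contributes at most $Ck/n$.
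- A new estimate in generation $d$ has variance $1/(nd)$. The marked vectors thus contribute at most $\sum_{d\ge1}Ck2^dG^{-32d}/n\le Ck/n$.
- An unmarked vector satisfies $(|a_\psi(f)|-2t_0)_+\le(|z_\psi-a_\psi(f)|-t_0)_+$. At most $2k$ coefficients of $f$ are nonzero in each generation $d\ge1$. These vectors contribute at most $2kG\cdot G^{-8}/n$.

So $ER^2\le Ck/n$ in both versions, and hence also for the actual method.

It remains to bound the probability that the second round is omitted. A marked vector of generation $d$ costs $2dn/(2^dn_0)$ queries. The vectors with $a_\psi(f)\ne0$ cost at most $8kn/n_0\le n/4$ in total. Every other vector is marked with probability at most $2G^{-8}$, so their expected total cost is at most $2nG^{-6}$. The round is therefore omitted with probability at most $CG^{-6}$. Consequently $Et^2\le C(\log G)/n$, and eq.(14) proves the sequential bound. At most $2n\le M$ queries are made. □

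### A.6. Theorem 4.3

The upper bound is Proposition 2.1. For the lower bound, let $g(u)$ be the tent of height $h_j$ on $J$, let $\lambda(u)=\alpha u+\beta$, and put $w=1-|v-\lambda(u)|/b$. The functions

$$f_\theta=\min\{g,w_+\}=w_+-(w-g)_+$$

are at least as large as those in eq.(2), and they form a family of needles.

Combine $q$ of them as in Lemma 3.5. The combined signal is given by the same formula, where $g$ and $\lambda$ are now continuous piecewise affine functions with at most $Cq$ breakpoints. The empty slabs allow the pieces of $\lambda$ to be joined.

By Proposition 2.2, we can choose $q\ge\max(1,ck^2D)$ so that the first $D-2$ layers compute $g$ and $\lambda$ in parallel and carry $v$ in one further unit. (The case $q=1$ needs only the three units of a tent and an affine $\lambda$.) The next layer computes $g$, $(v-\lambda)_+$ and $(\lambda-v)_+$. The last hidden layer computes $w_+$ and $(w-g)_+$.

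Since $k\ge L$, we have $W\le Ck^2D$, so $q\ge cW$. Apply Theorem 3.4 and Lemma 3.5 with $m=4M/q$. For large $M$, the signals obey the bound on the target and $\log m\ge\frac12\log M$. This gives $J_{\rm seq}(M)\ge cW(\log M)/M$. □

### A.7. Lemma 4.4

The case $L=1$ is trivial, so let $L\ge2$. Constants here depend on $k$ and $L$. Put $Q=[-1,1]^L$ and $r=2k+1$. Write $g(x)=\sum_{i=1}^rg_i(w_i\cdot x)$ with unit vectors $w_i$. For a line $\ell$, let $\phi_g(\ell)$ be the $L^2$ norm of $g$ on $\ell\cap[-2,2]^L$.

Choose a random line $\ell=z+\mathbf Re$, where $e$ is a uniform unit vector and $z$ is uniform in the ball of radius $2\sqrt L$ in $e^\perp$. We claim that, for every $g$,

$$P\big(\phi_g(\ell)\ge c\|g\|_{L^2(Q)}\big)\ge c. \tag{15}$$

We may assume $\|g\|_{L^2(Q)}>0$. With probability at least $1/2$, we have $|e\cdot w_i|\ge c$ for all $i$. Fix such an $e$. By Fubini's theorem, some line $\ell_0$ in direction $e$ satisfies $\|g\|_{L^2(\ell_0\cap Q)}\ge c\|g\|_{L^2(Q)}$.

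Choose independent vectors $d_i$ uniformly in the balls of radius $1/r$ in $w_i^\perp$, and put $d_S=\sum_{i\in S}d_i$. The difference operator along $d_i$ annihilates the $i$-th term of $g$. This gives the classical identity for ridge functions (see Ref. 16)

$$\sum_{S\subset\{1,\dots,r\}}(-1)^{|S|}g(x+d_S)=0.$$

Take norms on $\ell_0\cap Q$. Since $|d_S|\le1$, there is a nonempty $S$ such that $\phi_g(\ell_0+d_S)\ge c2^{-r}\|g\|_{L^2(Q)}$ with probability at least $2^{-r}$. The projection from $w_i^\perp$ to $e^\perp$ has Jacobian $|e\cdot w_i|\ge c$. Hence the projection of $d_S$ to $e^\perp$ has density at most $C$. This proves eq.(15).

The quantity $\phi_g(\ell)^2$ is the integral of a piecewise quadratic function of one variable with a bounded number of pieces. It is a semialgebraic function of the line and the weights. Therefore the sets $\{\ell:\phi_g(\ell)\ge a\}$, indexed by $g$ and $a$, have finite VC dimension. By the $\varepsilon$-net theorem [11], a finite collection of lines meets every such set of probability at least $c$. The intersections of these lines with $[-2,2]^L$ are the required segments. □

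### A.8. Theorem 4.1

A nonnegative function passes unchanged through additional ReLU layers. So for large $M$, every architecture in the theorem realizes the tents of Theorem 3.2 with $m=M$. If $L\ge2$ and $D\ge2$, it also realizes the needles in eq.(2). Theorems 3.2 and 3.4 give all the lower bounds for large $M$. Bounded values of $M$ are covered by monotonicity in $M$ and by the zero estimator.

Proposition 2.1 gives the upper bounds of order $(\log M)/M$. If $L=1$, the number of breakpoints is bounded in terms of the architecture, so Theorem 4.2 applies.

Finally, let $D=1$. Up to endpoints, the intervals $[2^{-a-1},2^{-a}]$ with $a\ge1$ and their reflections about $1/2$ partition $[0,1]$. Their products partition the cube into boxes $Q$. The concentric double of each box lies in the cube, and $Z=\sum_Q|Q|^{1/2}$ is finite.

Assign $M_Q=\lfloor M|Q|^{1/2}/Z\rfloor$ examples to $Q$. Transfer the segments of Lemma 4.4, with $k=k_1$, by the affine map from $[-1,1]^L$ onto $Q$. Divide the $M_Q$ examples equally among them. On each segment, the target is bounded and has at most $k_1$ breakpoints. The two-round method estimates it there with mean squared error at most $C(\log\log M)/(M_Q+1)$. If too few examples are available, the zero estimate satisfies this bound.

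Choose a network $\hat f_Q$ with $k_1$ hidden units that minimizes, to within $1/M$, the sum of the mean squared distances to these estimates. Affine changes of the input preserve the class of shallow networks. The triangle inequality and Lemma 4.4 therefore give

$$E\|\hat f_Q-f\|_{L^2(Q)}^2\le\frac{C|Q|\log\log M}{M_Q+1}\le\frac{CZ|Q|^{1/2}\log\log M}{M}.$$

Define $\hat f=\hat f_Q$ on $Q$. Summing over the boxes bounds the error by $CZ^2(\log\log M)/M$. All first rounds can be carried out together, and so can all second rounds. □
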